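\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\pib}{\pi_{\mathsf{b}}}
\newcommand{\pit}{\pi_{\mathsf{t}}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\Risk}{\mathcal{R}_n^{\star}}
\newcommand{\Vhat}{\widehat{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bnorm}[1]{\|#1\|_{\mathsf{b}}}

\begin{document}

\begin{center}
{\bf\Large A Short Proof of the Minimax Lower Bound for\\[3pt]
Off-Policy Evaluation in Multi-Armed Bandits}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Ma, Zhu, Jiao and Wainwright determined, up to constants and at every
sample size, the minimax risk of off-policy evaluation in a bandit with
bounded rewards and a known behavior policy. Their lower bound involves
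the support of a minimizer of a convex program, and is proved by strong
duality and a case analysis of the optimality conditions. We prove the
same bound, with the explicit constant $1/66$, by comparing the
minimizer with two other vectors. The argument needs no duality theorem,
no optimality conditions and no division into cases. Its main step is to
clip the likelihood ratio at a level set by the unknown minimax risk
itself. The optimality of the Switch estimator and the competitive ratio
bound for the plug-in estimator then follow in a few lines each.
\end{abstract}

\section{Introduction}

A decision-maker who wants to know the value of a new policy often has
only the records produced by an old one. Estimating this value is the
problem of \emph{off-policy evaluation} (OPE). In a multi-armed bandit,
the difficulty comes from actions that the target policy favors and the
behavior policy seldom takes. Reweighting their rewards inflates the
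variance, while discarding them introduces bias.

Ma, Zhu, Jiao and Wainwright~\cite{MZJW} showed that for bounded rewards
and a known behavior policy, this tradeoff accounts for the whole minimax
risk. They use a convex program to select a set $S^\star$ of poorly
covered actions. Their Theorem~1 states that no estimator can improve by
more than a constant factor on paying for bias on $S^\star$ and for
variance outside it. This paper gives a simpler proof of that theorem.

\subsection{Sources of difficulty in the existing proof}

The proof in~\cite{MZJW} starts from a two-point bound for Bernoulli
rewards. Most of the work lies in connecting this bound to $S^\star$,
which is done in two stages.

\paragraph{Passing to the dual.}
The search for the hardest pair of Bernoulli models is written as a
constrained maximization. A Lagrangian computation and Slater's condition
show that its value equals that of the program defining $S^\star$
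\cite[Lemma~3, Appendix~C]{MZJW}.

\paragraph{Evaluating the program.}
This value is then expressed in terms of $S^\star$
\cite[Lemmas~2 and~7, Appendix~B]{MZJW}. Actions of probability zero are
removed, and three cases are distinguished. In the main case, the
optimality conditions are solved for the optimal value. The resulting
formula leads to two subcases, one of which is handled by sorting the
actions by likelihood ratio.

\subsection{Contributions and organization}

We remove both stages. We never look for the hardest pair of models, and
we never solve the program. The only property of the minimizer that we
use is that it does at least as well as two competitors, one for each
term of the bound.

\paragraph{The bias term.}
The first competitor is the minimizer shrunk slightly toward zero. The
triangle inequality then shows that the behavior policy gives $S^\star$
probability at most $1/(2n)$, where $n$ is the sample size.

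\paragraph{The variance term.}
The second competitor comes from clipping the likelihood ratio. Instead
of locating the optimal clipping level, we take a level proportional to
$n$ times the square root of the minimax risk. We do not need to check
that the associated Bernoulli models are hard to distinguish. Their
statistical distance costs a linear term in the two-point bound, and a
negative quadratic term in the objective absorbs this cost.

\medskip
Section~\ref{sec:setup} sets up the problem, and Section~\ref{sec:main}
states the theorem and two corollaries. Section~\ref{sec:proof-main},
together with the short two-point computation in
Appendix~\ref{app:two-point}, is the entire proof of the theorem. No
result from the papers cited below is assumed.

\subsection{Related work}

\paragraph{Lower bounds for OPE.}
The theorem, the convex program and the use of perturbed Bernoulli
rewards are due to Ma et al.~\cite{MZJW}. In the main case of their
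analysis, they derive from the optimality conditions both the bound
$1/(2n)$ above and the thresholded form of the minimizer. Our second
competitor imitates that form. Earlier, Li et al.~\cite{LMS} obtained
lower bounds from sets of actions that the sample misses, and from
Gaussian perturbations in the direction of the likelihood ratio. These
are the two statistical mechanisms behind our two steps. Wang et
al.~\cite{WAD} introduced the Switch estimator and proved lower bounds for
contextual bandits at sufficiently large sample sizes. For more general
off-policy functionals, Mou et al.\ use truncated perturbations in a
two-point argument~\cite{MWB}, and give lower bounds in variational form
that do not require overlap~\cite{MDWB}.

\paragraph{Two-point bounds and duality.}
Lemma~\ref{lem:two-point} below is an instance of Le Cam's classical
method~\cite{LeCam}. The tightness of this method for linear functionals
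was established by Donoho and Liu~\cite{DL}, and through minimax theorems
by Juditsky and Nemirovski~\cite{JN} and by Polyanskiy and Wu~\cite{PW}.
Those results describe the risk by a modulus of continuity, which would
still have to be related to $S^\star$.

\paragraph{Splitting by truncation.}
The value of the convex program is a $K$-functional between an $L^1$ norm
and an $L^2$ norm. It is classical that truncation gives nearly optimal
splittings for such functionals~\cite{Holmstedt,MS}. What we add is the
choice of the truncation level from the risk, and the resulting direct
route to the theorem.

\paragraph{Notation:}
We write $[k]=\{1,\dots,k\}$ and $\pi(S)=\sum_{a\in S}\pi(a)$. Sums over
$a$ run over $[k]$ unless indicated, and products of vectors are taken
coordinatewise. We set $0/0=0$, $x/0=\infty$ for $x>0$, and
$\operatorname{sign}(0)=0$.

\section{Background and problem formulation}
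\label{sec:setup}

\subsection{Observation model and minimax risk}

Fix $\rmax>0$ and two probability distributions on $[k]$, the behavior
policy $\pib$ and the target policy $\pit$. Let $\mathcal F$ consist of
all families $f=\{f(\cdot\mid a)\}_{a\in[k]}$ of distributions on
$[0,\rmax]$, and let $r_f(a)$ be the mean of $f(\cdot\mid a)$. The data
are $n\ge1$ independent pairs $(A_i,R_i)$, where $A_i\sim\pib$ and, given
$A_i$, the reward $R_i$ has law $f(\cdot\mid A_i)$. The quantity to be
estimated is $V_f=\sum_a\pit(a)r_f(a)$. We define the minimax risk and
its normalized square root by
\[
\Risk=\inf_{\Vhat}\sup_{f\in\mathcal F}\E_f\big[(\Vhat-V_f)^2\big],
\qquad
\sigma=\frac{\sqrt{\Risk}}{\rmax}.
\]
The estimator $\Vhat$ may depend on both policies. The zero estimator
shows that $\sigma\le1$. We write $\rho=\pit/\pib$ for the likelihood
ratio, and read $\pib(a)\rho^2(a)$ as $\pit^2(a)/\pib(a)$.

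\subsection{The convex program}

For $u,v\in\mathbb R^k$, put
\[
\bnorm{u}=\sqrt{\frac1{2n}\sum_a\frac{u^2(a)}{\pib(a)}},
\qquad
G(v)=\bnorm{\pit-v}+\|v\|_1 .
\]
The function $\bnorm{\cdot}$ is a Euclidean norm on the vectors that
vanish wherever $\pib$ does, and is infinite elsewhere. Since $G$ is
exactly twice the objective in~\cite{MZJW}, the two have the same
minimizers. A minimizer exists because $G$ is continuous and coercive on
the affine subspace where it is finite, and this subspace contains
$\pit$. Let $v^\star$ be \emph{any} minimizer, and let
\[
S^\star=\{a: v^\star(a)\neq0\}.
\]

\subsection{Switch and plug-in estimators}

Let $n(a)$ be the number of times action $a$ appears in the data. Let
$\widehat r(a)$ be the average of its observed rewards, or zero if
$n(a)=0$. The Switch estimator for a set $S\subseteq[k]$ is
\[
\Vhat_{\mathsf{switch}}(S)=\sum_{a\in S}\pit(a)\widehat r(a)
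+\frac1n\sum_{i=1}^n\rho(A_i)R_i\,\mathbf 1\{A_i\notin S\}.
\]
Taking $S=[k]$ gives the plug-in estimator $\Vhat_{\mathsf{plug}}$, which
does not use $\pib$.

\section{Main results}
\label{sec:main}

\subsection{The minimax lower bound}

The following is Theorem~1 of~\cite{MZJW}, with the constant made
explicit.

\begin{theorem}
\label{thm:main}
For all $n,k\ge1$, all policies $\pib,\pit$, and every choice of the
minimizer $v^\star$,
\[
\Risk\;\ge\;\frac{\rmax^2}{66}
\bigg\{\pit^2(S^\star)
+\frac1n\sum_{a\notin S^\star}\pib(a)\rho^2(a)\bigg\}.
\]
\end{theorem}
\noindent The proof is in Section~\ref{sec:proof-main}.

\medskip
Either policy may give some actions probability zero. The proof covers
such actions without a separate reduction.

\subsection{Consequences for the two estimators}

For $S\subseteq[k]$, write
$B(S)=\pit^2(S)+\frac1n\sum_{a\notin S}\pib(a)\rho^2(a)$. Together with
the elementary upper bound for Switch estimators, Theorem~\ref{thm:main}
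recovers the minimax rate of~\cite{MZJW}. It also recovers their
Proposition~2, on the quality of the set $S^\star$.

\begin{corollary}
\label{cor:switch}
We have
\[
\frac{\rmax^2}{66}B(S^\star)\le\Risk\le
\sup_{f\in\mathcal F}
\E_f\big[(\Vhat_{\mathsf{switch}}(S^\star)-V_f)^2\big]
\le2\rmax^2B(S^\star).
\]
Moreover, $B(S^\star)\le132\min_{S\subseteq[k]}B(S)$.
\end{corollary}
\noindent The proof is in Section~\ref{sec:proof-switch}.

\medskip
The two-point lemma used for Theorem~\ref{thm:main} has a corollary of
its own. It gives the competitive ratio bound of~\cite[Theorem~2]{MZJW}
without any reference to $S^\star$.

\begin{corollary}
\label{cor:plug}
If $\pit$ is supported on $s$ actions, then for every $\pib$ and every
$f\in\mathcal F$,
\[
\E_f\big[(\Vhat_{\mathsf{plug}}-V_f)^2\big]\le32\,s\,\Risk .
\]
\end{corollary}
\noindent The proof is in Section~\ref{sec:proof-plug}.

\section{Proofs}

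\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-main}

The only statistical input is the following two-point bound.

\begin{lemma}
\label{lem:two-point}
Let $\delta\in[0,1]^k$ and $z=\sqrt{2n\sum_a\pib(a)\delta^2(a)}$. Then
\[
\sum_a\pit(a)\delta(a)\le4\sigma\max\{1,z\}.
\]
\end{lemma}
\noindent The lemma is proved in Appendix~\ref{app:two-point}. Taking
$\delta\equiv1$ shows that $\sigma>0$.

\medskip
We will show that
\begin{subequations}
\begin{align}
\pit(S^\star)&\le4\sigma, \label{eq:mass}\\
G(v^\star)&\le5\sigma. \label{eq:value}
\end{align}
\end{subequations}
These two bounds give the theorem. Indeed, $v^\star$ vanishes outside
$S^\star$, so
\[
\pit^2(S^\star)+\frac1n\sum_{a\notin S^\star}\frac{\pit^2(a)}{\pib(a)}
\le\pit^2(S^\star)+2\bnorm{\pit-v^\star}^2
\le16\sigma^2+50\sigma^2=\frac{66\,\Risk}{\rmax^2}.
\]

\paragraph{Proof of the bound~\eqref{eq:mass}:}
Let $v=v^\star-t\,\pib\operatorname{sign}(v^\star)$, where $t>0$ is small
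enough that $t\pib(a)\le|v^\star(a)|$ for all $a\in S^\star$. Then
$\|v\|_1=\|v^\star\|_1-t\pib(S^\star)$. By minimality and the triangle
inequality for $\bnorm{\cdot}$,
\[
0\le G(v)-G(v^\star)
\le t\sqrt{\frac{\pib(S^\star)}{2n}}-t\,\pib(S^\star).
\]
Hence $2n\pib(S^\star)\le1$. Applying Lemma~\ref{lem:two-point} to the
indicator of $S^\star$ gives~\eqref{eq:mass}.

\paragraph{Proof of the bound~\eqref{eq:value}:}
Set
\[
\tau=8n\sigma,\qquad
\delta=\min\{1,\rho/\tau\},\qquad
v=\pit-\tau\pib\delta,
\]
and let $z$ be as in Lemma~\ref{lem:two-point}. The vector $v$ is
nonnegative and vanishes wherever $\delta<1$. Therefore
\[
\|v\|_1=\sum_a v(a)\delta(a)=\sum_a\pit(a)\delta(a)-4\sigma z^2,
\qquad\text{while}\qquad
\bnorm{\pit-v}=\frac{\tau z}{2n}=4\sigma z .
\]
Adding these identities and applying Lemma~\ref{lem:two-point}, we get
\[
G(v^\star)\le G(v)\le4\sigma\big(\max\{1,z\}+z-z^2\big)\le5\sigma,
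\]
since $1+z-z^2\le5/4$ and $2z-z^2\le1$ for every $z$. \qed

\subsection{Proof of Corollary~\ref{cor:switch}}
\label{sec:proof-switch}

The upper bound is essentially that of~\cite[Proposition~1]{MZJW}. Fix
$S$ with $B(S)<\infty$, so that $\rho$ is finite outside $S$. By
Theorem~\ref{thm:main}, $S^\star$ is such a set. The first sum in
$\Vhat_{\mathsf{switch}}(S)$ always lies within $\rmax\pit(S)$ of
$\sum_{a\in S}\pit(a)r_f(a)$. The second has mean
$\sum_{a\notin S}\pit(a)r_f(a)$ and variance at most
$\frac{\rmax^2}{n}\sum_{a\notin S}\pib(a)\rho^2(a)$. Using
$(x+y)^2\le2x^2+2y^2$, we obtain
\[
\Risk\le\sup_{f\in\mathcal F}
\E_f\big[(\Vhat_{\mathsf{switch}}(S)-V_f)^2\big]\le2\rmax^2B(S).
\]
Both claims now follow from Theorem~\ref{thm:main}. \qed

\subsection{Proof of Corollary~\ref{cor:plug}}
\label{sec:proof-plug}

We apply Lemma~\ref{lem:two-point} to the errors of the estimator itself.
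Define $\delta\in[0,1]^k$ by
\[
\delta^2(a)=\rmax^{-2}\,\E_f\big[(\widehat r(a)-r_f(a))^2\big]\,
\mathbf 1\{\pit(a)>0\}.
\]
Given $n(a)=j$, the mean-squared error of $\widehat r(a)$ is at most
$\rmax^2$ if $j=0$, and at most $\rmax^2/(4j)$ if $j\ge1$. It is
therefore at most $\rmax^2/(j+1)$ for all $j$. With $p=\pib(a)$, this
gives
\[
(n+1)\,p\,\delta^2(a)
\le\sum_{j=0}^n\frac{n+1}{j+1}\binom nj p^{j+1}(1-p)^{n-j}
=1-(1-p)^{n+1}\le1 .
\]
Summing over the support of $\pit$ yields $z^2\le2s$. By Minkowski's
inequality and Lemma~\ref{lem:two-point},
\[
\sqrt{\E_f\big[(\Vhat_{\mathsf{plug}}-V_f)^2\big]}
\le\rmax\sum_a\pit(a)\delta(a)\le4\sqrt{2s\,\Risk}.
\]
Squaring proves the claim. \qed

\section{Discussion}

The minimax lower bound for a known behavior policy follows from one
two-point inequality and two evaluations of the objective $G$. The exact
clipping level is never needed, because the minimax risk supplies a level
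that is good enough.

\paragraph{Constants.}
We chose the constants to keep the arithmetic short, and we do not claim
that $1/66$ is sharp.

\paragraph{Unknown behavior policies.}
The lower bounds in~\cite{MZJW} for unknown or partly known $\pib$ are
separate results. They rest on moment matching between mixtures of
models, and we have not addressed them here.

\appendix

\section{Proof of Lemma~\ref{lem:two-point}}
\label{app:two-point}

Dividing $\delta$ by $\max\{1,z\}$, we may assume that $z\le1$. Let
$f_\pm\in\mathcal F$ give action $a$ the reward $\rmax$ with probability
$(1\pm\delta(a))/2$, and the reward $0$ otherwise. Their values satisfy
$V_+-V_-=\rmax\sum_a\pit(a)\delta(a)$. Let $P_\pm$ be the corresponding
probability mass functions of the whole sample
$x\in([k]\times\{0,\rmax\})^n$. By independence, the bound $\sqrt y\ge y$
on $[0,1]$, and Bernoulli's inequality,
\[
\sum_x\sqrt{P_+(x)P_-(x)}
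=\Big(\sum_a\pib(a)\sqrt{1-\delta^2(a)}\Big)^n
\ge\Big(1-\frac{z^2}{2n}\Big)^n\ge\frac12 .
\]
For any estimator $\Vhat$, the triangle and Cauchy--Schwarz inequalities
then give
\[
\frac{V_+-V_-}{2}
\le\sum_x\big(|\Vhat(x)-V_+|+|\Vhat(x)-V_-|\big)\sqrt{P_+(x)P_-(x)}
\le2\max_\pm\sqrt{\E_{f_\pm}\big[(\Vhat-V_\pm)^2\big]} .
\]
Taking the infimum over $\Vhat$ yields $V_+-V_-\le4\sigma\rmax$, as
required. \qed

\end{document}
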